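# Optimal uniform bounds on the Krasnoselski-Mann iteration without fixed points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be a nonexpansive selfmapping of a possibly unbounded convex set in a normed space, and let $(x_n)$ be its Krasnoselski-Mann iteration with scalars $\lambda_k\in[0,1]$. Kohlenbach's quantitative form of the Borwein-Reich-Shafrir theorem bounds the number of steps after which $\|x_n-f(x_n)\|$ exceeds the displacement of a given point $x^*$ by less than $\varepsilon$. That bound is exponential in $1/\varepsilon$ already for constant scalars. We show that if $\|x_0-x^*\|\le b$ and $\|x^*-f(x^*)\|\le r$, then
$$\|x_n-f(x_n)\|\le r+\frac{2b}{\sqrt{\pi\tau_n}},\qquad \tau_n:=\sum_{k<n}\lambda_k(1-\lambda_k).$$
For constant scalars in $(0,1)$ the number of steps thus becomes quadratic. For every $r$, the constant $2/\sqrt\pi$ is the best one valid for all spaces and scalars.

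For $r>0$ there is a further gain, governed by the modulus of smoothness $\rho_X$. If $\dim X\ge2$ and $r\le b$, the excess over $r$ is at most an absolute multiple of $r\rho_X(b/(r\sqrt{\tau_n}))$. For $r>b$ we add a term exponentially small in $\tau_n$. We prove a lower bound of the same form, for $\tau_n\ge1$, in a class of spaces containing all $\ell_p$ and $L_p[0,1]$. In particular, for fixed $r,b>0$ and $1\le p<\infty$, the worst-case excess in $L_p[0,1]$ has exact order $\tau_n^{-\min(p,2)/2}$ as $\tau_n\to\infty$.

## 1 General introduction

This paper concerns explicit bounds for an iteration designed to solve $x=f(x)$, in situations where the equation may have neither solutions nor arbitrarily good approximate solutions. One can then only ask the iteration to minimize the displacement $\|x-f(x)\|$.

Points of nearly minimal displacement may lie very far from the starting point, so a uniform bound has to take their location into account. Kohlenbach [10] found a suitable formulation by logical analysis. One adds a comparison point $x^*$ to the data and asks for an index from which on
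$$(*)\qquad \|x_n-f(x_n)\|<\|x^*-f(x^*)\|+\varepsilon .$$
Once such an index is known to be computable, two questions remain:

1) How large must it be if nothing is known about the norm?

2) Which geometric property of the norm allows it to be smaller?

We treat both questions for the Krasnoselski-Mann iteration. The proofs are direct and use no tools from logic.

## 2 The Krasnoselski-Mann iteration of nonexpansive mappings without fixed points

Let $X$ be a real normed space, $C\subseteq X$ non-empty and convex, and $f:C\to C$ nonexpansive, i.e. $\|f(y)-f(z)\|\le\|y-z\|$ on $C$. Given $x\in C$ and scalars $\lambda_k\in[0,1]$, the Krasnoselski-Mann iteration is
$$x_0:=x,\qquad x_{k+1}:=(1-\lambda_k)x_k+\lambda_kf(x_k).$$
We write
$$u_n:=\|x_n-f(x_n)\|,\qquad S_n:=\sum_{k<n}\lambda_k,\qquad \tau_n:=\sum_{k<n}\lambda_k(1-\lambda_k),$$
and $r_C(f):=\inf_{y\in C}\|y-f(y)\|$. Bounds with $\tau_n$ in a denominator are asserted for $\tau_n>0$.

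Suppose that $\sum\lambda_k=\infty$ and $\limsup\lambda_k<1$. Ishikawa [9] proved that $u_n\to0$ if $C$ is bounded. Borwein, Reich and Shafrir [3] proved that $u_n\to r_C(f)$ for arbitrary $C$.

The main theorem of [10] (theorem 4.5 there; see also [11]) makes the latter result quantitative. It assumes a number $K$ and a function $\alpha$, nondecreasing in its first argument, such that
$$(1)\qquad \lambda_k\le1-\frac1K,\qquad \sum_{k=i}^{i+\alpha(i,m)-1}\lambda_k\ge m\qquad\text{for all }k,i,m.$$
Put $M:=\lceil(1+2\|x-x^*\|)/\varepsilon\rceil$. The index for $(*)$ is obtained by iterating $i\mapsto i+\alpha(i,M)$ about $2u_0\exp(K(M+1))$ times, starting from $0$. The exponential enters through an inequality of Goebel and Kirk [8]. It is also present in the extension to hyperbolic spaces by Kohlenbach and Leuştean [12].

Much more is known for bounded $C$. Baillon and Bruck [1], for constant scalars, and Cominetti, Soto and Vaisman [5], in general, proved
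$$u_n\le \frac{\operatorname{diam}(C)}{\sqrt{\pi\tau_n}}.$$
Bravo and Cominetti [4] showed that the constant is optimal and described the worst case by a recursion of optimal transport problems. Foglia and Colao [7] carried the upper bound over to CAT(0) spaces. Unbounded sets are treated in [5] when $f$ has a fixed point, by restriction to an invariant ball. If $r_C(f)>0$, there is no non-empty bounded invariant convex set to which one could restrict.

Without fixed points, polynomial rates are known in special settings. Park and Ryu [15] study selfmappings of a Hilbert space and obtain $u_n-r_X(f)=O(\tau_n^{-1/2})$ when the infimum is attained. Lee and Ryu [13] adapt the method of [5] to Bellman operators of finite Markov decision processes. They obtain a square-root rate after an initial phase whose length depends on the process. For general nonexpansive mappings in normed spaces we know of no earlier polynomial bound for $(*)$.

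Throughout the paper, $x^*\in C$, $b>0$ and $r\ge0$ satisfy
$$(2)\qquad \|x-x^*\|\le b,\qquad \|x^*-f(x^*)\|\le r.$$

In section 3 we prove, for all normed spaces and all scalars,
$$\text{(I)}\qquad u_n\le r+\frac{2b}{\sqrt{\pi\tau_n}}$$
(theorem 3.4). For scalars in $(0,1)$ we also identify the exact worst case (theorem 3.9).

In section 4 we prove, for $\dim X\ge2$ and $0<r\le b$,
$$\text{(II)}\qquad u_n\le r+725\,r\,\rho_X\Big(\frac b{r\sqrt{\tau_n}}\Big),$$
where $\rho_X$ is the modulus of smoothness (theorem 4.5, which also treats $r>b$). For $\tau_n\ge1$, this is optimal up to an absolute factor in every space that contains its own finite $\ell_p$-sums isometrically for some $p$ (theorem 4.8).

## 3 Optimal uniform bounds in arbitrary normed spaces

Let $(x_k^*)$ be the iteration with the same scalars starting from $x^*$. The first two parts of the next lemma are standard, see [3].

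**Lemma 3.1** *For all $j\le k$:*

1) $u_{k+1}\le u_k$,

2) $\|x_{k+1}-x^*_{k+1}\|\le\|x_k-x_k^*\|$,

3) $\|f(x_k)-x^*\|\le\|x_j-x^*\|+r(1+S_k-S_j)$.

**Proof:** 1) We have
$$u_{k+1}\le\|x_{k+1}-f(x_k)\|+\|x_k-x_{k+1}\|=(1-\lambda_k)u_k+\lambda_ku_k.$$

2) The mapping $(1-\lambda_k)\mathrm{Id}+\lambda_kf$ is nonexpansive.

3) For every $i$,
$$\|f(x_i)-x^*\|\le\|f(x_i)-f(x^*)\|+r\le\|x_i-x^*\|+r.$$
By convexity of the norm, $\|x_{i+1}-x^*\|\le\|x_i-x^*\|+\lambda_ir$. Use the second inequality for $j\le i<k$ and the first for $i=k$. $\Box$

Taking $j=0$ in 3) gives
$$(3)\qquad \|x_0-f(x_k)\|\le r(1+S_k)+2b.$$

**Derivation of the bound:**

As in [1] and [5], we estimate all distances between iterates simultaneously. The use of two independent Bernoulli sequences for this purpose is due to [5], where $\|x_0-f(x_k)\|$ is bounded by a constant. We need to allow linear growth, as in (3).

Let $\xi_0,\xi_0',\xi_1,\xi_1',\dots$ be independent $\{0,1\}$-valued random variables with $\mathbb E\xi_k=\mathbb E\xi_k'=\lambda_k$. Put
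$$N_k:=\sum_{i<k}\xi_i,\qquad N_k':=\sum_{i<k}\xi_i',\qquad P_n:=\mathbb P\big(N_n-N_n'\in\{0,1\}\big).$$

**Proposition 3.2** *Let $s,D\ge0$, and suppose that $\|x_0-f(x_k)\|\le s(1+S_k)+D$ for all $k\le n$. Then $u_n\le s+DP_n$.*

**Proof:** Let $\varphi(i):=si+D\operatorname{sgn}(i)$ for $i\in\mathbb Z$, with $\operatorname{sgn}(0)=0$. Define
$$A(j,k):=\mathbb E\,\varphi(N_k-N_j'+1),\qquad B(j,k):=\mathbb E\,\varphi(N_k-N_j').$$
Conditioning on $\xi_k$, respectively on $\xi_j'$, yields
$$(4)\qquad B(j,k+1)=(1-\lambda_k)B(j,k)+\lambda_kA(j,k),$$
$$(5)\qquad A(j+1,k)=(1-\lambda_j)A(j,k)+\lambda_jB(j,k).$$
Since $\varphi$ is odd and $N_k-N_k'$ is symmetric, $B(k,k)=0$. Since $N_k+1\ge1$, we have $A(0,k)=s(1+S_k)+D$.

*Claim:* For $0\le j\le k\le n$,
$$\|x_j-x_k\|\le B(j,k)\qquad\text{and}\qquad\|x_j-f(x_k)\|\le A(j,k).$$

We use induction on $k$. The first inequality is trivial for $j=k$. For $j<k$ it follows from (4), the induction hypothesis and
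$$\|x_j-x_k\|\le(1-\lambda_{k-1})\|x_j-x_{k-1}\|+\lambda_{k-1}\|x_j-f(x_{k-1})\|.$$
The second inequality holds for $j=0$ by assumption. It passes from $j<k$ to $j+1$ by (5), the first inequality and
$$\|x_{j+1}-f(x_k)\|\le(1-\lambda_j)\|x_j-f(x_k)\|+\lambda_j\|x_j-x_k\|.$$
This proves the claim.

With $Z:=N_n-N_n'$, symmetry now gives
$$u_n\le A(n,n)=s+D\big(\mathbb P(Z\ge0)-\mathbb P(Z\le-2)\big)=s+DP_n.\qquad\Box$$

By the reflection principle, $P_n$ is the probability estimated in [5], so the next lemma is due to that paper. We include a short proof.

**Lemma 3.3 ([5])** $P_n\le1/\sqrt{\pi\tau_n}$.

**Proof:** The characteristic function of $N_n-N_n'$ is
$$\chi(\theta)=\prod_{k<n}\big(1-4\lambda_k(1-\lambda_k)\sin^2(\theta/2)\big).$$
All factors are nonnegative, so $\chi(\theta)\le\exp(-4\tau_n\sin^2(\theta/2))$. Fourier inversion and the substitution $t=\sin(\theta/2)$ give
$$P_n=\frac1\pi\int_0^\pi(1+\cos\theta)\chi(\theta)\,d\theta\le\frac4\pi\int_0^1\sqrt{1-t^2}\,e^{-4\tau_nt^2}dt\le\frac4\pi\int_0^\infty e^{-4\tau_nt^2}dt=\frac1{\sqrt{\pi\tau_n}}.\qquad\Box$$

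By (3), proposition 3.2 applies with $s=r$ and $D=2b$. This proves

**Theorem 3.4** *Let $C$ be a convex subset of a normed space, $f:C\to C$ nonexpansive and $(\lambda_k)$ any sequence in $[0,1]$. If $x,x^*\in C$ satisfy $\|x-x^*\|\le b$ and $\|x^*-f(x^*)\|\le r$, then the iteration starting from $x$ satisfies*
$$\|x_n-f(x_n)\|\le r+2bP_n\le r+\frac{2b}{\sqrt{\pi\tau_n}}.$$

**Corollary 3.5** *The inequality $(*)$ holds as soon as $\tau_n>4b^2/(\pi\varepsilon^2)$. Under (1), it holds for all*
$$n\ge\alpha\Big(0,\Big\lfloor\frac{4Kb^2}{\pi\varepsilon^2}\Big\rfloor+1\Big).$$

**Proof:** Take $r=\|x^*-f(x^*)\|$. Under (1), $\tau_n\ge S_n/K$ and $S_{\alpha(0,m)}\ge m$. $\Box$

**Corollary 3.6** *For a sequence $(\lambda_k)$ in $[0,1]$, the convergence $u_n\to r_C(f)$ holds for all $X,C,f,x$ if and only if $\sum\lambda_k(1-\lambda_k)=\infty$.*

**Proof:** If $\tau_n\to\infty$, theorem 3.4 gives $\limsup u_n\le\|x^*-f(x^*)\|$ for every $x^*\in C$, while $u_n\ge r_C(f)$.

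If $\tau:=\sup_n\tau_n<\infty$, we use the familiar example of a rotation. Let $f(z)=\zeta z$ on $\mathbb C$ and $x=1$, where $|\zeta|=1$ and $\sigma:=|1-\zeta|>0$ satisfies $\tau\sigma^2<1$. Then
$$(6)\qquad \Big|(\zeta-1)\prod_{k<n}(1-\lambda_k+\lambda_k\zeta)\Big|^2=\sigma^2\prod_{k<n}\big(1-\lambda_k(1-\lambda_k)\sigma^2\big)\ge\sigma^2(1-\tau_n\sigma^2).$$
The left-hand side is $u_n^2$. So $u_n$ stays away from $r_{\mathbb C}(f)=0$. $\Box$

**Remark 3.7** Theorem 3.4 does not use parts 1) and 2) of lemma 3.1. The only property of convex combinations $W(y,z,\lambda)$ needed in its proof is
$$d(v,W(y,z,\lambda))\le(1-\lambda)d(v,y)+\lambda d(v,z).$$
Hence theorem 3.4 and both corollaries hold, with the same proofs, for convex metric spaces in the sense of Takahashi [16]. These include the hyperbolic spaces of [12].

**The exact worst case:**

Assume now that all $\lambda_k\in(0,1)$. Put $\lambda_{-1}:=1$ and
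$$\mu_i^n:=\lambda_i\prod_{i<l<n}(1-\lambda_l)\qquad(-1\le i<n).$$
Each $\mu^n$ is a probability vector. With $y_{-1}:=x_0$ and $y_i:=f(x_i)$ for $i\ge0$, induction gives
$$(7)\qquad x_n=\sum_i\mu_i^ny_i.$$
Following [4], with a shift of indices, set $d_{-1,-1}:=0$ and $d_{-1,j}=d_{j,-1}:=1$ for $j\ge0$. For $m,n\ge0$ define recursively
$$d_{mn}:=\min_z\sum_{i,j}z_{ij}d_{ij},$$
where $z$ ranges over the couplings of $\mu^m$ and $\mu^n$. Let $R_n:=d_{n,n+1}/\lambda_n$. These numbers depend on the scalars only.

**Theorem 3.8 ([4], theorems 1.1, 2.1, 2.2(b) and 2.4)**

1) *For $0\le m\le n$, some optimal coupling for $d_{mn}$ is supported on pairs $i\le j$.*

2) *There are a nonexpansive selfmapping $T$ of $[0,1]^{\mathbb N}\subset\ell_\infty$ and a Krasnoselski-Mann iteration $(v_n)$ of $T$ with $\|v_m-v_n\|=d_{mn}$ for all $m,n\ge0$.*

3) *For every $\kappa<1/\sqrt\pi$ there are a constant sequence of scalars and an $n\ge1$ with $R_n>\kappa/\sqrt{\tau_n}$.*

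Part 1) is credited in [4] to Aygen-Satik.

**Theorem 3.9** *Let $\lambda_k\in(0,1)$ for all $k$, $b>0$ and $r\ge0$. In every normed space, (2) implies*
$$u_n\le r+2bR_n\qquad\text{for all }n.$$
*There is an example satisfying (2), with $r=r_C(f)$, in which equality holds for all $n$. Consequently, for each fixed $r$ and $b$, theorem 3.4 becomes false if $2/\sqrt\pi$ is replaced by a smaller constant.*

**Proof:** Put $S_{-1}:=-1$. Applied to the mapping $t\mapsto t+1$ on $\mathbb R$ with starting point $0$, formula (7) reads $\sum_i\mu_i^n(1+S_i)=S_n$.

We show by induction on $n$ that
$$(8)\qquad\|x_m-x_n\|\le r(S_n-S_m)+2b\,d_{mn}\qquad(0\le m\le n).$$
For $-1\le i\le j<n$ we have
$$\|y_i-y_j\|\le r(S_j-S_i)+2b\,d_{ij}.$$
Indeed, this is trivial for $i=j$ and is (3) for $i=-1<j$. In the remaining cases it follows from nonexpansivity and the induction hypothesis. Let $z$ be the coupling from theorem 3.8.1). Then
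$$\|x_m-x_n\|\le\sum_{i,j}z_{ij}\|y_i-y_j\|\le r\Big(\sum_j\mu_j^nS_j-\sum_i\mu_i^mS_i\Big)+2b\,d_{mn},$$
which is (8). Apply (8) to the pair $n,n+1$ and divide by $\lambda_n$ to obtain the upper bound.

For the example, let $Y:=\ell_\infty\oplus_\infty\mathbb R$ and $c:=(\frac12,\frac12,\dots)$. With $T$ from theorem 3.8.2), define
$$G(0):=0,\qquad G(v-c,\tfrac12):=(T(v)-c,\tfrac12)\qquad(v\in[0,1]^{\mathbb N}).$$
Every point $(v-c,\frac12)$ has norm $\frac12$, so $G$ is nonexpansive on its domain. Extend each coordinate of $G$ to a real $1$-Lipschitz function on $Y$. Since $G(0)=0$, this gives a nonexpansive mapping $G:Y\to Y$.

On $C=X:=Y\oplus_1\mathbb R$ put
$$f(y,t):=\big(2b\,G(y/(2b)),\ t+r\big),\qquad x^*:=0,\qquad x:=\big(2b(v_0-c,\tfrac12),\,0\big).$$
Then $f$ is nonexpansive, $\|x-x^*\|=b$ and $\|x^*-f(x^*)\|=r=r_C(f)$. Moreover
$$u_n=2b\|v_n-T(v_n)\|+r=r+2bR_n.$$
The last assertion follows from theorem 3.8.3). $\Box$

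## 4 Uniform bounds in terms of the modulus of smoothness

In this section $\dim X\ge2$ and $r>0$. The scalars are again arbitrary in $[0,1]$.

**Definition 4.1 ([14])** *The modulus of smoothness of $X$ is*
$$\rho_X(t):=\sup\Big\{\frac{\|v+tw\|+\|v-tw\|}2-1:\ \|v\|=\|w\|=1\Big\}\qquad(t\ge0).$$
*The space is uniformly smooth if $\rho_X(t)/t\to0$ as $t\to0$.*

We write $\rho$ for $\rho_X$. This function is convex and $0\le\rho(t)\le t$, so $\rho(t)/t$ is nondecreasing. By [14], no space of dimension at least two has a smaller modulus than Hilbert space:
$$(9)\qquad\rho(t)\ge\sqrt{1+t^2}-1\ge(\sqrt2-1)\min(t,t^2).$$

We use the definition in the following form. If $\|v\|\le\ell$, $\|w\|\le a$ and $0<\ell_0\le\ell$, then
$$(10)\qquad\tfrac12\big(\|v+w\|+\|v-w\|\big)\le\ell+\ell\rho(a/\ell)\le\ell+\ell_0\rho(a/\ell_0).$$
For the first inequality, the left-hand side is convex in $v$ and in $w$, so it suffices to consider $\|v\|=\ell$ and $\|w\|=a$. The second follows from the monotonicity of $\rho(t)/t$.

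The next inequality is due to Figiel [6]. We prove it here in order to have a definite constant.

**Lemma 4.2 ([6])** *If $0<t\le s$, then $\rho(s)/s^2\le4\rho(t)/t^2$.*

**Proof:** Let $0<a\le\frac12$, let $v,w$ be unit vectors and put $\psi(\theta):=\|v+\theta w\|$. Since $\psi(a)+\psi(-a)\ge2$, we may assume $\psi(a)\ge1$, replacing $w$ by $-w$ if necessary. Also $\psi(-a)\ge1-a$. Applying (10) to the vectors $v\pm aw$ and $aw$ gives
$$\tfrac12(\psi(2a)+1)\le\psi(a)+\rho(a),$$
$$\tfrac12(\psi(-2a)+1)\le\psi(-a)+(1-a)\rho\Big(\frac a{1-a}\Big).$$
Add these, take the supremum over $v,w$, and use the convexity of $\rho$:
$$\rho(2a)\le3\rho(a)+(1-a)\rho\Big(\frac a{1-a}\Big)\le3\rho(a)+(1-2a)\rho(a)+a\rho(2a).$$
Thus $g(a):=(1-a/2)\rho(a)/a^2$ satisfies $g(2a)\le g(a)$ for $a\le\frac12$.

If $s\le1$, choose $i\ge0$ with $s':=2^{-i}s\in(t/2,t]$. Then
$$\frac{\rho(s)}{s^2}\le2g(s)\le2g(s')\le\frac{2\rho(s')}{s'^2}\le\frac{2\rho(t)}{ts'}\le\frac{4\rho(t)}{t^2}.$$
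If $s>1$, then (9) gives
$$\frac{\rho(s)}{s^2}\le\frac1s\le\min(1,1/t)\le(\sqrt2+1)\frac{\rho(t)}{t^2}.\qquad\Box$$

**Derivation of the bound:**

Let $\Delta_n:=\max(0,u_n-r)$. By lemma 3.1.1) and (3), $\Delta_n\le\Delta_0\le2b$.

The aim is to replace the term $2b$ in (3) by a smaller one, at the price of a larger slope. For this we reflect $x^*$ in $x_0$. Measured against $S_k$, the iteration moves away from $x^*$ with speed at most $r$, and away from the reflected point with speed at most $r+\Delta_0$. When the two distances are averaged, the contribution of $x_0-x^*$ cancels up to a term controlled by $\rho$.

**Lemma 4.3** *For all $h>0$ and all $k$,*
$$\|x_0-f(x_k)\|\le\Big(r+\frac{\Delta_0}2\Big)(1+S_k)+\frac{\Delta_0}2(h+1)+rh\,\rho\Big(\frac b{rh}\Big).$$

**Proof:** We have $u_i\le r+\Delta_0$ and $\|x_{i+1}-x_i\|=\lambda_iu_i$ for all $i$. Hence, for $j\le k$,
$$(11)\qquad\|x_j-x_0\|\le(r+\Delta_0)S_j,\qquad\|f(x_k)-x_j\|\le(r+\Delta_0)(1+S_k-S_j).$$
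If $S_k<h$, the second inequality with $j=0$ proves the lemma.

Otherwise let $j\le k$ be the least index with $S_j\ge h$, so that $S_j\le h+1$. Put $x':=2x_0-x^*$. This point need not belong to $C$, since $f$ will not be applied to it. Lemma 3.1.3) and (11) give
$$\|f(x_k)-x^*\|\le\|x_j-x^*\|+r(1+S_k-S_j),$$
$$\|f(x_k)-x'\|\le\|x_j-x'\|+(r+\Delta_0)(1+S_k-S_j).$$
As $x_0$ is the midpoint of $x^*$ and $x'$, it follows that
$$(12)\qquad\|f(x_k)-x_0\|\le\frac{\|x_j-x^*\|+\|x_j-x'\|}2+\Big(r+\frac{\Delta_0}2\Big)(1+S_k-S_j).$$
Apply (10) with
$$v=x_j-x_0,\quad w=x_0-x^*,\quad a=b,\quad \ell=(r+\Delta_0)S_j,\quad \ell_0=rh.$$
This bounds the first term on the right of (12) by $(r+\Delta_0)S_j+rh\,\rho(b/(rh))$. Therefore
$$\|f(x_k)-x_0\|\le\Big(r+\frac{\Delta_0}2\Big)(1+S_k)+\frac{\Delta_0}2S_j+rh\,\rho\Big(\frac b{rh}\Big),$$
and $S_j\le h+1$ finishes the proof. $\Box$

**Lemma 4.4** *If $h>0$, $m\le n$ and $\tau_n-\tau_m\ge\frac4\pi(h+1)^2$, then*
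$$\Delta_n\le\frac34\Delta_m+\frac r2\,\rho\Big(\frac b{rh}\Big).$$

**Proof:** By lemma 3.1.2), and lemma 3.1.1) applied to $(x_k^*)$, the pair $x_m,x_m^*$ satisfies (2) with the same $b$ and $r$. Restarting the iteration at time $m$, we may therefore assume $m=0$.

Lemma 3.3 then gives $P_n\le1/(2(h+1))$. By lemma 4.3 and proposition 3.2,
$$u_n\le r+\frac{\Delta_0}2+\frac1{2(h+1)}\Big(\frac{\Delta_0}2(h+1)+rh\,\rho\Big(\frac b{rh}\Big)\Big)\le r+\frac34\Delta_0+\frac r2\,\rho\Big(\frac b{rh}\Big).\qquad\Box$$

It remains to apply this lemma on consecutive blocks, with $h$ growing geometrically.

**Theorem 4.5** *Let $X$ be a normed space with $\dim X\ge2$, $C\subseteq X$ convex, $f:C\to C$ nonexpansive and $(\lambda_k)$ any sequence in $[0,1]$. Let $b,r>0$, and let $x,x^*\in C$ satisfy $\|x-x^*\|\le b$ and $\|x^*-f(x^*)\|\le r$. Then*
$$\|x_n-f(x_n)\|\le r+672\,r\,\rho_X\Big(\frac b{r\sqrt{\tau_n}}\Big)+2b\Big(\frac34\Big)^{\lfloor\tau_n/6\rfloor}.$$
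*If moreover $r\le b$ or $\|x-f(x)\|\le b$, then*
$$\|x_n-f(x_n)\|\le r+725\,r\,\rho_X\Big(\frac b{r\sqrt{\tau_n}}\Big).$$

**Proof:** Write $\tau:=\tau_n$, $t:=b/(r\sqrt\tau)$ and $J:=\lfloor\tau/6\rfloor$. For $0\le i<J$ define $h_i>0$ by
$$h_i^2:=\Big(\frac78\Big)^i\frac\tau{48}.$$
Put $n_0:=n$, and let $n_{i+1}$ be the largest $m\le n_i$ with $\tau_{n_i}-\tau_m\ge\frac4\pi(h_i+1)^2$.

We check that $n_1,\dots,n_J$ exist. The increments of $(\tau_k)$ are at most $\frac14$. So whenever $n_{i+1}$ exists,
$$\tau_{n_i}-\tau_{n_{i+1}}\le\frac4\pi(h_i+1)^2+\frac14\le3h_i^2+3.$$
Moreover $\sum_{i<J}(3h_i^2+3)\le\tau/2+3J\le\tau$. Inductively, for $i<J$ we get $\tau_{n_i}\ge3h_i^2+3\ge\frac4\pi(h_i+1)^2$. Thus $m=0$ is admissible, and $n_{i+1}$ exists.

By lemma 4.2,
$$\rho\Big(\frac b{rh_i}\Big)\le192\Big(\frac87\Big)^i\rho(t).$$
Using lemma 4.4 on each of the $J$ blocks, we obtain
$$\Delta_n\le\Big(\frac34\Big)^J\Delta_{n_J}+96\,r\rho(t)\sum_{i<J}\Big(\frac67\Big)^i\le2b\Big(\frac34\Big)^J+672\,r\rho(t).$$
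This is the first assertion.

Suppose that $r\le b$. Then (9) gives
$$r\rho(t)\ge(\sqrt2-1)\min\Big(\frac b{\sqrt\tau},\frac{b^2}{r\tau}\Big)\ge(\sqrt2-1)\,b\min(1,1/\tau).$$
With $\gamma:=\frac16\ln\frac43$ we have $\tau e^{-\gamma\tau}\le1/(e\gamma)<7.7$. Hence
$$2b\Big(\frac34\Big)^J\le\frac83\,b\,e^{-\gamma\tau}\le21\,b\min(1,1/\tau)\le51\,r\rho(t),$$
and the second assertion follows. Finally, if $\|x-f(x)\|\le b<r$, then $u_n\le u_0<r$ and there is nothing to prove. $\Box$

**Examples:** Let $1\le p<\infty$ and $q:=\min(p,2)$. Put $c_p:=1/p$ for $p\le2$ and $c_p:=(p-1)/2$ for $p\ge2$. Then $\rho_{L_p}(t)\le c_pt^q$ for all $t\ge0$, see [14], [2]. This yields

**Corollary 4.6** *Let $X$ be an $L_p$-space, $1\le p<\infty$, and let (2) hold with $0<r\le b$. Then*
$$u_n\le r+\frac{725\,c_p\,b^q}{r^{q-1}\,\tau_n^{q/2}}.$$
*In particular, in a Hilbert space $u_n\le r+\varepsilon$ as soon as $\tau_n\ge363\,b^2/(r\varepsilon)$.*

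**Optimality of the bound:**

**Definition 4.7** *For given scalars, $E_X(n,r,b)$ is the supremum of $u_n-r$ over all convex $C\subseteq X$, all nonexpansive $f:C\to C$ and all $x,x^*\in C$ satisfying (2).*

*We say that $X$ contains its finite sums if there is a $p\in[1,\infty]$ such that, for every $N$, the $\ell_p$-sum of $N$ copies of $X$ is linearly isometric to a subspace of $X$.*

Examples are $\ell_p$, $L_p[0,1]$, $c_0$, every infinite-dimensional Hilbert space, and $\ell_p(Y)$ for every normed space $Y\ne\{0\}$.

**Theorem 4.8** *Suppose that $X$ contains its finite sums. For all $r,b>0$, all scalars in $[0,1]$ and all $n$ with $\tau_n\ge1$,*
$$E_X(n,r,b)\ge r\,\rho_X\Big(\frac b{5r\sqrt{\tau_n}}\Big).$$
*This remains true if the supremum is restricted to affine isometries with $r_C(f)=r$. If in addition $r\le b$, then*
$$\frac1{100}\,r\,\rho_X\Big(\frac b{r\sqrt{\tau_n}}\Big)\le E_X(n,r,b)\le725\,r\,\rho_X\Big(\frac b{r\sqrt{\tau_n}}\Big).$$

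**Proof:** Shifts are standard test mappings in the bounded case (see e.g. [5]). We combine a cyclic shift with a translation.

Let $N\ge4$ be the least power of two with
$$\sigma:=2\sin(\pi/N)\le\frac2{\sqrt{5\tau_n}}.$$
Since $\tau_n\ge1$, we have $N\ge8$. The minimality of $N$ and $\sin2\theta\le2\sin\theta$ then give $\tau_n\sigma^2\in[\frac15,\frac45]$. Put $\zeta:=e^{2\pi\mathrm i/N}$, so that $|1-\zeta|=\sigma$.

Take $p$ as in definition 4.7. Let $C$ be the space of families $g=(g_j)_{j\in\mathbb Z/N\mathbb Z}$ in $X$ with the norm
$$\|g\|:=\Big(\frac1N\sum_j\|g_j\|^p\Big)^{1/p},$$
or the maximum norm if $p=\infty$. By assumption, $C$ may be regarded as a subspace of $X$. In all cases $\|g\|\ge\frac1N\sum_j\|g_j\|$.

For unit vectors $v,w\in X$ define
$$f(g)_j:=g_{j+1}+rv,\qquad x^*:=0,\qquad x:=\big(b\operatorname{Re}(\zeta^j)\,w\big)_j.$$
Then $f$ is an affine isometry and (2) holds. For every $g$, the coordinates of $f(g)-g$ have mean $rv$. Hence $r_C(f)=r$.

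With $\Pi_n:=\prod_{k<n}(1-\lambda_k+\lambda_k\zeta)$, induction shows that
$$(x_n)_j=rS_nv+b\operatorname{Re}(\Pi_n\zeta^j)\,w.$$
Consequently $(f(x_n)-x_n)_j=rv+t_jw$, where
$$t_j=\beta\cos\Big(\frac{2\pi j}N+\phi\Big),\qquad\beta:=b\,|(\zeta-1)\Pi_n|,$$
for some real $\phi$. By the computation in (6),
$$\beta^2\ge\frac{b^2}{\tau_n}\,\tau_n\sigma^2(1-\tau_n\sigma^2)\ge\frac{4b^2}{25\tau_n}.$$
The mean of $\cos^2(2\pi j/N+\phi)$ over $j$ is $\frac12$, and $|\cos|\ge\cos^2$. Therefore
$$\frac1N\sum_j|t_j|\ge\frac\beta2\ge\frac b{5\sqrt{\tau_n}}.$$

The function $\Phi(t):=\frac12(\|rv+tw\|+\|rv-tw\|)$ is even and convex, hence nondecreasing on $[0,\infty)$. Using $t_{j+N/2}=-t_j$ and Jensen's inequality, we obtain
$$u_n\ge\frac1N\sum_j\|rv+t_jw\|=\frac1N\sum_j\Phi(|t_j|)\ge\Phi\Big(\frac b{5\sqrt{\tau_n}}\Big).$$
The supremum of the right-hand side over $v,w$ is $r+r\rho(b/(5r\sqrt{\tau_n}))$. This proves the lower bound. The two-sided estimate follows from lemma 4.2 and theorem 4.5. $\Box$

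**Corollary 4.9** *Fix $r,b>0$ and scalars with $\tau_n\to\infty$.*

1) *If $X$ is uniformly smooth, then $E_X(n,r,b)=o(\tau_n^{-1/2})$. The converse holds if $X$ contains its finite sums.*

2) *For $X=\ell_p$ or $X=L_p[0,1]$ with $1\le p<\infty$, the quantity $E_X(n,r,b)$ has exact order $\tau_n^{-\min(p,2)/2}$.*

**Proof:** Part 1) follows from theorems 4.5 and 4.8 and the monotonicity of $\rho(t)/t$.

For 2) it suffices, by the same theorems, to know that $\rho(t)$ has exact order $t^{\min(p,2)}$ at $0$. The upper estimate was recalled before corollary 4.6. For $p\ge2$ the lower estimate is (9). For $p\le2$, disjointly supported unit vectors give $\rho(t)\ge(1+t^p)^{1/p}-1$. $\Box$

**Remark 4.10** The gain from smoothness requires $r>0$. If $\tau_n\ge1$, the rotation of the Euclidean plane by the number $\zeta$ from the proof of theorem 4.8 satisfies $u_n\ge2b/(5\sqrt{\tau_n})$ when started at distance $b$ from its fixed point.

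## 5 Evaluation of the results

We return to the two questions of section 1.

**Results on 1):** The bound in theorem 4.5 of [10] evaluates $\alpha$ an exponential number of times. Corollary 3.5 evaluates it once, at an argument quadratic in $1/\varepsilon$. For $\lambda_k=\frac12$, the earlier bound is
$$2M\big\lceil2u_0e^{2(M+1)}\big\rceil,\qquad M=\lceil(1+2b)/\varepsilon\rceil,$$
whereas now every $n>16b^2/(\pi\varepsilon^2)$ suffices. Theorem 4.8 for $\ell_1$ shows that the quadratic order is needed.

The hypotheses on the scalars are reduced to $\sum\lambda_k(1-\lambda_k)=\infty$, which is necessary. The case $r=0$ of theorem 3.4 is the estimate of [5] for mappings with a fixed point. For scalars in $(0,1)$, theorem 3.9 shows that the worst-case excess over all normed spaces does not depend on $r$ at all.

**Results on 2):** In a given space the excess can depend strongly on $r$. For fixed $r>0$ it is uniformly $o(\tau_n^{-1/2})$ in every uniformly smooth space. It is $O(1/\tau_n)$ in Hilbert spaces and in $L_p$ for $2\le p<\infty$. When the minimal displacement is positive and attained, this improves the order $\tau_n^{-1/2}$ of [15] for $u_n-r_C(f)$. For spaces containing their finite sums, and for $0<r\le b$ and $\tau_n\ge1$, theorem 4.8 determines the joint dependence on $r$, $b$, the scalars and the space up to an absolute factor.

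The constants in section 4 have not been optimized, and the mappings used for the lower bound there depend on $n$. We do not claim that lower bound for every individual normed space. We also leave open whether the exponentially small term in theorem 4.5 can always be omitted.
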